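\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{note}{Note}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}

\title{\Large\bf Detecting systematic anomalies when inputs are dependent: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-15mm}

\noindent
{\bf Abstract.}
Sun, Yang and Zitikis showed that one index, computed from the inputs and outputs of a system driven by a stationary time series, reveals systematic anomalies. Without anomalies it converges to the index of increase of the transfer function, and with them it converges to $1/2$. We give a short proof of this dichotomy. The first limit comes from an identity that is exact for step functions. The second comes from an exponential form of the triangle inequality that holds for arbitrary inputs. The argument also yields more: the first limit is almost sure and requires only an integrable derivative, and the second requires no continuity of the transfer function.

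\smallskip
\noindent
{\it Key words and phrases:} anomaly detection, index of increase, concomitants, dependent inputs.

\section{Introduction}
\label{intro}

Anomalies that persist throughout an observation period need not produce outliers or change points. They can nevertheless be exposed by sorting a system's outputs according to its inputs, and then asking what share of the total movement of the sorted outputs is upward. This share is an empirical version of the index of increase of \citet{DZ2017}.

For equidistant inputs, \citet{CDGZ2018} found that the empirical index approaches its theoretical counterpart when outputs are exact, and $1/2$ when they are noisy. \citet{GZa,GZb} treated independent and identically distributed (iid) inputs, and turned the contrast into a detection rule. \citet{SYZ}, henceforth SYZ, justified the rule for stationary time series, with anomalies entering at the input stage, the output stage, or both. Their main result is a dichotomy, announced as Facts~1 and~2 in their Section~5. Its precise form consists of their Theorem~7.3 and Corollary~7.1 for anomaly-free systems, and their Theorems~8.1, 8.3 and~8.4 for affected ones.

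The only proof for dependent inputs that we know of is the original one. In the anomaly-free case, it treats the sample extremes through a notion of temperate dependence, proves uniform convergence of empirical quantiles, deduces that the maximal spacing vanishes, and passes to the limit in random Riemann sums. The iid proof of \citet{GZa} likewise rests on the mean-value theorem and estimates for order statistics. In the anomaly-affected case, SYZ use Lipschitz continuity to replace each input by its neighbour, and control the error with bounds of \citet{GC1992}. They then show that an auxiliary sequence is mixing and apply a covariance inequality from \citet{R2017}.

The present proof needs none of these steps. In both cases we first hold the inputs fixed, and a lemma of a few lines settles the problem for fixed inputs. Dependence then enters only through a weak law of large numbers for the unsorted inputs. Apart from elementary probability, we use one textbook fact, the density of step functions in $L^1$.

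Section~\ref{notation} fixes notation, and Section~\ref{foundation} states the theorem. Sections~\ref{free} and~\ref{affected} present the two lemmas and check that the results of SYZ are recovered in full. Section~\ref{conclude} is a summary. All proofs are in Appendix~\ref{proofs}.

\section{The model and basic notation}
\label{notation}

The inputs $X_1,X_2,\dots$ are real random variables with a common cumulative distribution function (cdf) $F$. Let $J$ be the smallest closed interval that contains $X_1$ almost surely, and let $a_X$ and $b_X$ be its endpoints, possibly infinite. Given a Borel transfer function $h:\mathbb{R}^{1+d}\to\mathbb{R}$ and random anomalies $\eps_t\in\mathbb{R}^d$, the actual and the anomaly-free outputs are
\[
Y_t=h(X_t,\eps_t) \quad\text{and}\quad Y_t^0=h_0(X_t),
\]
where $h_0(x)=h(x,\mathbf{0})$ is the baseline function. The leading example has $\eps_t=(\delta_t,\epsilon_t)$ and
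\begin{equation}\label{additive}
Y_t=h_0(X_t+\delta_t)+\epsilon_t ,
\end{equation}
where either the input anomalies $\delta_t$ or the output anomalies $\epsilon_t$ may vanish.

Sort the pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ by increasing first coordinate, keeping tied pairs in time order, and denote the $t$-th sorted pair by $(X_{t:n},Y_{t,n})$. The variables $Y_{t,n}$ are known as concomitants. With $z_+=\max\{z,0\}$, put
\[
V_n=\sum_{t=2}^n|Y_{t,n}-Y_{t-1,n}|,\qquad
B_{n,p}={V_n\over n^{1/p}},\qquad
I_n={1\over V_n}\sum_{t=2}^n(Y_{t,n}-Y_{t-1,n})_+ .
\]
The value assigned to $I_n$ when $V_n=0$ will not matter. The same quantities for the anomaly-free outputs are written $V_n^0$, $B_{n,p}^0$ and $I_n^0$.

A \textit{step function} is a finite linear combination of indicators of bounded intervals $(u,v]$. Step functions are dense in $L^1(\mu)$ for every Borel measure $\mu$ on $\mathbb{R}$ that is finite on bounded sets \citep[see][Theorem~2.26]{F1999}.

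\section{Anomaly detection: the dichotomy}
\label{foundation}

We need two definitions, the first of which is taken from SYZ. All limits are as $n\to\infty$.

\begin{definition}
Let $p>0$. The outputs are \textit{in $p$-reasonable order} if $B_{n,p}=O_{\Prob}(1)$, and \textit{out of $p$-reasonable order} if $B_{n,p}\to_{\Prob}\infty$.
\end{definition}

\begin{definition}
The inputs have the \textit{pointwise Glivenko--Cantelli property} if the empirical cdf $F_n$ of $X_1,\dots,X_n$ satisfies
\begin{equation}\label{gc}
F_n(x)\to_{\Prob}F(x)\quad\text{for every } x\in\mathbb{R}.
\end{equation}
\end{definition}

\begin{theorem}\label{main}
The following statements hold.
\begin{enumerate}[\rm (i)]
\item\label{p-free}
Let the inputs satisfy \eqref{gc}, with $F$ strictly increasing on $(a_X,b_X)$. Suppose that there is $h_0^*\in L^1(J)$ such that $h_0(v)-h_0(u)=\int_u^v h_0^*(x)\,\dd x$ for all $u\le v$ in $J$. Then, almost surely,
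\begin{equation}\label{limit}
V_n^0\to\int_J|h_0^*(x)|\,\dd x
\quad\text{and}\quad
I_n^0\to{\int_J(h_0^*(x))_+\,\dd x\over\int_J|h_0^*(x)|\,\dd x},
\end{equation}
the latter provided that the denominator is not zero.

\item\label{p-half}
Let the outputs be identically distributed with $\E(|Y_1|^p)<\infty$ for some $p>0$. If they are out of $p$-reasonable order, or merely if $\Prob(B_{n,p}\ge c)\to1$ for some $c>0$, then $I_n\to_{\Prob}1/2$.

\item\label{p-affected}
Let the inputs satisfy \eqref{gc}. Suppose that the anomalies are iid, independent of the inputs, and such that
\begin{equation}\label{visible}
\Prob\big(h(X_1,\eps_1)\ne h(X_1,\eps_2)\big)>0 .
\end{equation}
Then $\Prob(V_n\ge cn)\to1$ for some $c>0$. Hence the outputs are out of $p$-reasonable order for every $p>1$, and $I_n\to_{\Prob}1/2$ whenever $\E|Y_1|<\infty$.
\end{enumerate}
\end{theorem}

Since $2z_+=|z|+z$, the limit of $I_n^0$ differs from $1/2$ exactly when $\int_Jh_0^*(x)\,\dd x\neq0$, that is, when $h_0$ has different limits at the two ends of $J$.

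SYZ assume the uniform version of \eqref{gc} for anomaly-free systems, and strict stationarity with $\alpha$-mixing for affected ones. Mixing means that
\[
\alpha_X(k):=\sup\big|\Prob(A\cap B)-\Prob(A)\Prob(B)\big|\to0 \quad\text{as } k\to\infty,
\]
where the supremum is over all $t$, all $A\in\sigma(X_s:s\le t)$, and all $B\in\sigma(X_s:s\ge t+k)$. The next lemma, which is standard, shows that \eqref{gc} covers this case too and gives the law of large numbers that we need.

\begin{lemma}\label{lln}
If the inputs are $\alpha$-mixing, then they satisfy \eqref{gc}. If they satisfy \eqref{gc}, then $n^{-1}\sum_{t=1}^n g(X_t)\to_{\Prob}\E g(X_1)$ for every bounded Borel function $g$.
\end{lemma}

\section{Systems without anomalies}
\label{free}

Part~\eqref{p-free} rests on the fact that a point, once sampled, stays in the sample. If $h_0^*$ is a step function that jumps only at inputs, then the limits in \eqref{limit} are attained at a finite $n$. Approximation in $L^1$ gives the general case.

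\begin{lemma}\label{dense}
Let $x_1,x_2,\dots\in J$ be dense in $J$, and let $x_{1:n}\le\dots\le x_{n:n}$ be the first $n$ of these points, sorted. If $f\in L^1(J)$ and $\ell(z)$ is either $|z|$ or $z_+$, then
\begin{equation}\label{sums}
\sum_{t=2}^n\ell\bigg(\int_{x_{t-1:n}}^{x_{t:n}}f(x)\,\dd x\bigg)\to\int_J\ell(f(x))\,\dd x .
\end{equation}
\end{lemma}

This is classical analysis, a form of the $L^1$ convergence of averages over refining partitions. What we add is its use here, in place of estimates for quantiles and spacings. \citet[Lemma~4.1]{CDGZ2018} give an error bound for such sums when $f$ is H\"older continuous, and we borrow their device of treating both sums through one function $\ell$.

Theorem~7.3 and Corollary~7.1 of SYZ assert \eqref{limit} in probability. Three of their hypotheses already imply ours:
\begin{itemize}
\item $\sup_x|F_n(x)-F(x)|\to_{\Prob}0$, which gives \eqref{gc};
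\item $F^{-1}$ is continuous, which makes $F$ strictly increasing on $(a_X,b_X)$, because a flat piece of $F$ there would be a jump of $F^{-1}$;
\item $h_0^*$ is continuous on a finite interval $[a,b]\subseteq J$ and zero elsewhere, which makes it integrable and reduces the integrals in \eqref{limit} to $[a,b]$.
\end{itemize}
Their remaining hypotheses are stationarity, temperate dependence, continuity of $F$, and a finite moment of order greater than $2$. These can all be dropped.

\section{Systems with anomalies}
\label{affected}

Part~\eqref{p-half} contains Theorem~8.1 of SYZ, whose iid case with $p=2$ is due to \citet[Theorem~2.3]{GZa}. We keep the telescoping identity used by SYZ, and replace the bounds on expected order statistics by a union bound.

The substance lies in part~\eqref{p-affected}. An output that is still random when its input is known cannot stay close to any prescribed number. In particular, it cannot stay close to the preceding concomitant, whatever that concomitant may be. There is thus no need to compare $h$ at neighbouring inputs. We measure the randomness of the output at input $x$ by
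\begin{equation}\label{g}
g(x)={1\over2}\Big(1-\E\, e^{-|h(x,\eps_1)-h(x,\eps_2)|}\Big)\in[0,1/2],
\end{equation}
which is a Borel function by Fubini's theorem.

\begin{lemma}\label{exp}
Let the anomalies be iid and independent of the inputs, whose joint distribution is arbitrary. Then, for all $n\ge2$ and $\lambda>0$,
\[
\Prob\bigg(V_n\le\sum_{t=1}^n g(X_t)-\lambda\bigg)\le e^{1/2-\lambda}.
\]
\end{lemma}

We have not seen this inequality elsewhere, but its ingredients are familiar. They are symmetrization, Chernoff's exponential method, and the conditional independence of concomitants, which goes back to \citet{B1974}. For iid pairs, \citet{C2021} showed that a rank analogue of $V_n$ distinguishes functional from noisy dependence without any smoothness.

Theorems~8.3 and~8.4 of SYZ concern model \eqref{additive}, the former with $\epsilon_t=0$. They state that the outputs are out of $p$-reasonable order if $h_0$ is Lipschitz continuous, the inputs are stationary and $\alpha$-mixing with a finite moment of order $p>1$, the sequences $\delta_t$ and $\epsilon_t$ are iid and independent of each other and of the inputs, and
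\[
\E\big|h_0(X_1+\delta_2)+\epsilon_2-h_0(X_1+\delta_1)-\epsilon_1\big|>0 .
\]
The last condition is equivalent to \eqref{visible}, and Lemma~\ref{lln} supplies \eqref{gc}. Both theorems therefore follow from part~\eqref{p-affected}, without the Lipschitz and moment assumptions.

Corollary~8.1 of SYZ has the same conclusion when $\delta_t=0$ and $\epsilon_t$ is non-degenerate, with no restriction on the dependence among the inputs. In that case $g$ is a positive constant $\gamma$, and Lemma~\ref{exp} gives $\Prob(V_n\le n\gamma/2)\le e^{(1-n\gamma)/2}$ directly.

\begin{note}
The variance calculation in the proof of Theorem~8.3 of SYZ appeals to boundedness of $h_0$, which is not among the stated hypotheses. Lemma~\ref{exp} needs no such restriction, because $e^{-V_n}$ is always bounded. It applies equally to anomalies of infinite variance, such as the $\text{Lomax}(1.2,1)$ anomalies in the experiment of SYZ.
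\end{note}

\begin{note}
Condition \eqref{visible} cannot be removed. If it fails, then $h(x,\eps_1)$ is almost surely a constant $m(x)$ for $F$-almost every $x$. Hence $Y_t=m(X_t)$ almost surely, and the data are those of an anomaly-free system with baseline function $m$.
\end{note}

\section{A summary and further questions}
\label{conclude}

The dichotomy uses little about the inputs. Without anomalies, it is enough that they are dense in $J$. With anomalies, $V_n$ grows linearly as soon as the averages of the bounded function \eqref{g} stay away from zero. Under the assumptions of Theorem~\ref{main}, property \eqref{gc} ensures both.

Lemma~\ref{dense} gives no rate of convergence, and obtaining one would require quantitative assumptions on $h_0^*$ and on the inputs. Lemma~\ref{exp} relies on independence of the anomalies. It would be useful to know which dependence structures among the anomalies admit a similar bound.

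\appendix
\section{Technical details}
\label{proofs}

We prove the three lemmas and then the theorem.

\begin{proof}[Proof of Lemma~\ref{lln}]
By the definition of $\alpha_X$, the indicators of $\{X_t\le x\}$ and $\{X_{t+k}\le x\}$ have covariance at most $\alpha_X(k)$. For mixing inputs, \eqref{gc} therefore follows from
\[
\E\big((F_n(x)-F(x))^2\big)\le{1\over n}+{2\over n}\sum_{k=1}^{n-1}\alpha_X(k)\to0 .
\]
Next, put $R_n(g)=\E\big|n^{-1}\sum_{t=1}^ng(X_t)-\E g(X_1)\big|$. For a step function $s$, property \eqref{gc} and bounded convergence give $R_n(s)\to0$. Since the inputs are identically distributed, $R_n(g)\le R_n(s)+2\E|g(X_1)-s(X_1)|$. The last term can be made arbitrarily small by the choice of $s$, and so $R_n(g)\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{dense}]
Given $\eta>0$, take a step function $s$, built from subintervals of $J$, with $\int_J|f-s|\,\dd x<\eta$. By moving the endpoints of these intervals slightly, we may assume that they are all among the points $x_t$. Once $x_1,\dots,x_n$ include these endpoints, $s$ is constant on each cell $(x_{t-1:n},x_{t:n}]$ and zero outside the cells. Since $\ell(cz)=c\ell(z)$ for $c\ge0$, the two sides of \eqref{sums} are then equal for $s$. Replacing $s$ by $f$ changes each side by less than $\eta$, because $|\ell(z)-\ell(w)|\le|z-w|$ and the cells are disjoint.
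\end{proof}

\begin{proof}[Proof of Lemma~\ref{exp}]
Fix $x,y\in\mathbb{R}$. The variables $U=h(x,\eps_1)$ and $U'=h(x,\eps_2)$ are iid, so the triangle inequality gives
\begin{equation}\label{one-step}
\big(\E\, e^{-|U-y|}\big)^2=\E\, e^{-|U-y|-|U'-y|}\le\E\, e^{-|U-U'|}=1-2g(x)\le e^{-2g(x)} .
\end{equation}
Since the anomalies are independent of the inputs, by Fubini's theorem it suffices to prove the lemma for constant inputs $x_1,\dots,x_n$. The sorting permutation is then non-random. Hence $Y_{1,n},\dots,Y_{n,n}$ are independent, and $Y_{t,n}$ is distributed as $h(x_{t:n},\eps_1)$. Integrate out $Y_{n,n},Y_{n-1,n},\dots,Y_{2,n}$ in this order, applying \eqref{one-step} to $Y_{t,n}$ with $y=Y_{t-1,n}$. This yields
\[
\E\, e^{-V_n}=\E\prod_{t=2}^ne^{-|Y_{t,n}-Y_{t-1,n}|}
\le\prod_{t=2}^ne^{-g(x_{t:n})}
\le\exp\bigg({1\over2}-\sum_{t=1}^ng(x_t)\bigg),
\]
where the last step uses $g(x_{1:n})\le1/2$. Markov's inequality for $e^{-V_n}$ gives the claim.
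\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\eqref{p-free} Let $a_X<u<v<b_X$. For every $n$, the probability that no input ever falls in $(u,v]$ is at most $\Prob(F_n(v)=F_n(u))$. This tends to $0$ by \eqref{gc}, because $F(v)>F(u)$. Letting $u$ and $v$ range over the rationals, we see that the inputs are almost surely dense in $J$. Lemma~\ref{dense} with $f=h_0^*$ now gives \eqref{limit}.

\eqref{p-half} When $V_n>0$, the identity $2z_+=|z|+z$ and telescoping give
\[
|2I_n-1|={|Y_{n,n}-Y_{1,n}|\over V_n}\le{2n^{-1/p}\max_{t\le n}|Y_t|\over B_{n,p}} .
\]
The last denominator is at least $c$ with probability tending to $1$. The numerator tends to $0$ in probability because, for every $\eta>0$,
\begin{equation}\label{max}
\Prob\Big(\max_{t\le n}|Y_t|^p>\eta n\Big)\le n\,\Prob\big(|Y_1|^p>\eta n\big)
\le{1\over\eta}\,\E\big(|Y_1|^p\,\mathbf{1}\{|Y_1|^p>\eta n\}\big)\to0 .
\end{equation}

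\eqref{p-affected} Take $g$ from \eqref{g} and put $c=\E g(X_1)/3$, which is positive by \eqref{visible}. Lemma~\ref{exp} with $\lambda=cn$ and Lemma~\ref{lln} give
\[
\Prob(V_n\le cn)\le e^{1/2-cn}+\Prob\bigg({1\over n}\sum_{t=1}^ng(X_t)<2c\bigg)\to0 .
\]
Hence $B_{n,p}\ge cn^{1-1/p}$ with probability tending to $1$, and so $B_{n,p}\to_{\Prob}\infty$ for $p>1$. The outputs are identically distributed because the pairs $(X_t,\eps_t)$ are. The last claim is therefore part~\eqref{p-half} with $p=1$.
\end{proof}

\begin{note}
SYZ state four further theorems, none of which was used above. For completeness we derive them too. The last two derivations follow the original ones, apart from the use of \eqref{max}.
\begin{itemize}
\item
Their Theorem~7.2 says that stationary $\alpha$-mixing inputs are temperately dependent, meaning that $\Prob(X_{n:n}\le x)\to0$ and $\Prob(X_{1:n}\ge x)\to0$ for $x\in(a_X,b_X)$. For $u\in(a_X,x)$, these probabilities are at most $\Prob(F_n(x)=1)$ and $\Prob(F_n(u)=0)$, respectively. Both tend to $0$ by Lemma~\ref{lln}.
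\item
Their Theorem~7.1 says that $Y^0_{n,n}-Y^0_{1,n}\to_{\Prob}h_0(b_X)-h_0(a_X)$ when the inputs are temperately dependent and $h_0^*\in L^1(J)$. Indeed, $X_{1:n}\to_{\Prob}a_X$ and $X_{n:n}\to_{\Prob}b_X$ in the extended real line, and $h_0$ extends continuously to these endpoints.
\item
Their Theorem~5.1 says that $B^0_{n,p}=O_{\Prob}(1)$ if $\E(|X_1|^{p/\alpha})<\infty$ and either $\alpha=1$ and $h_0$ is Lipschitz continuous, or $\alpha>1$ and $h_0^*\in L^{\alpha/(\alpha-1)}$. Telescoping in the first case, and H\"older's inequality in the second, give $V_n^0\le K(X_{n:n}-X_{1:n})^{1/\alpha}$ for a constant $K$. This is $o_{\Prob}(n^{1/p})$ by \eqref{max}, applied to the inputs with exponent $p/\alpha$.
\item
Their Theorem~8.2 says that if $\delta_t=0$ in \eqref{additive} and $B^0_{n,p}=O_{\Prob}(1)$, then the outputs are out of $p$-reasonable order exactly when the $\epsilon_t$ are. By the triangle inequality, the values of $B_{n,p}$ computed from the $Y_t$ and from the $\epsilon_t$ differ by at most $B^0_{n,p}$.
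\end{itemize}
\end{note}

\end{document}
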